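# A Short Convergence Proof for a Hybrid Steepest Descent Method for Fixed Point and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract :** We give a short proof of Jaiboon's strong convergence theorem for finding a common solution, assumed to exist, of a finite system of monotone equilibrium problems, a nonexpansive fixed point problem and an inverse-strongly monotone variational inequality in a Hilbert space. The printed hypotheses need two repairs. We delete a contradictory condition on the weights, and we assume $\gamma_n/r_{k,n}^2\to0$, where $\gamma_n$ is the viscosity weight and $r_{k,n}$ are the resolvent parameters. This covers parameters bounded away from zero, which the original proof tacitly uses, and an example shows that it cannot be omitted. The proof examines only the indices at which the distance to the limit fails to contract by a prescribed factor. It needs no preliminary proof of boundedness or asymptotic regularity, and none of the sequence lemmas of Suzuki, Xu or Maingé.

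**Keywords :** Nonexpansive mapping; Equilibrium problem; Variational inequality; Viscosity approximation; Strong convergence

**2020 Mathematics Subject Classification :** 47H09, 47J20, 47J25

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A self-mapping of $C$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\rho$-Lipschitz for some $\rho\in(0,1)$. We write $F(S)$ for the fixed point set of $S$. A mapping $B:C\to H$ is *$\xi$-inverse-strongly monotone*, where $\xi>0$, if
$$\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2,\quad\forall x,y\in C.$$
Such a mapping is monotone and $1/\xi$-Lipschitz. The variational inequality for $B$ and the equilibrium problem for a bifunction $G:C\times C\to\mathbb R$ have the solution sets
$$VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\},\qquad EP(G)=\{x\in C:G(x,y)\ge0\ \ \forall y\in C\}.$$
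Given a nonexpansive $S$, an inverse-strongly monotone $B$ and bifunctions $F_1,\dots,F_N$, we seek a point of
$$\Theta=F(S)\cap\bigcap_{k=1}^N EP(F_k)\cap VI(C,B).\tag{1.1}$$

Takahashi and Toyoda [11] approximated a point of $F(S)\cap VI(C,B)$ in the weak topology by averaging $x_n$ with $SP_C(x_n-\lambda_nBx_n)$. Moudafi's viscosity method [8] and Yamada's hybrid steepest descent method [13] reach a fixed point in norm by means of a vanishing perturbation. In 2010, Jaiboon [5] combined these ideas in the scheme
$$x_{n+1}=\alpha_nP_C\big(Su_n^{(N)}-\lambda_nBSu_n^{(N)}\big)+\beta_nx_n+\gamma_nf(Sx_n).\tag{1.2}$$
Here $f$ is a contraction, and $u_n^{(N)}$ is obtained from $x_n$ by applying the resolvents of $F_1,\dots,F_N$ in turn, with parameters $r_{k,n}$. The main result [5, Theorem 3.2] asserts strong convergence to a point $z\in\Theta$. Its seven-step proof uses a comparison of resolvents with different parameters, Suzuki's lemma [10], Opial's condition, a maximal monotonicity theorem and Xu's lemma [12].

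The shortest earlier route that we know to results of this kind comes from Maingé [6]. One first proves that $\{x_n\}$ is bounded, and then studies $d_n=\|x_n-z\|^2$ in two cases. If $d_n$ is eventually nonincreasing, a weak compactness argument and Xu's lemma give $d_n\to0$. Otherwise the compactness argument is repeated along the indices where $d_n$ increases. Saejung and Yotkaew [9] packaged the two cases as a lemma on real sequences. General viscosity theorems for sequences of mappings were proved by Aoyama and Kohsaka [1] and by Aoyama and Toyoda [2]; both passes are visible in [2, Lemma 3.3]. To apply these theorems to (1.2), one must still verify their hypotheses for the composite mappings.

In this paper we keep Maingé's idea of returning to the last exceptional index, but we change what counts as exceptional. In place of $d_{n+1}>d_n$ we use
$$d_{n+1}>(1-\kappa\gamma_n)d_n\tag{1.3}$$
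with a suitable $\kappa>0$. The first case then becomes trivial, since $\prod(1-\kappa\gamma_n)=0$ when $\sum\gamma_n=\infty$. At the indices satisfying (1.3), the single inequality (3.5) below gives boundedness, vanishing residuals and norm convergence. This removes the boundedness step, one of the two compactness arguments and Xu's lemma. We also treat all the constraints in (1.1) as equilibrium problems, so that one classical argument of Minty [7] identifies the weak limits.

We prove the theorem under the consistent part of the hypotheses of [5], without its condition on $\lambda_{n+1}-\lambda_n$, and with $\gamma_n/r_{k,n}^2\to0$. Remark 3.3 and Example 3.4 explain why the printed statement has to be repaired. Our contribution is the proof. Conditions on successive differences of parameters are already absent from [2]. The quotient $\gamma_n/r_{k,n}^2$ appears in the recent preprint [14], for a viscosity scheme with one bifunction and a strongly quasi-nonexpansive mapping, and the residuals are collected into one sum there too. We claim no priority for that condition or for its sharpness.

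## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use Banach's contraction principle, the existence of weakly convergent subsequences of bounded sequences, and the weak closedness of closed convex sets. The last fact makes lower semicontinuous convex functions on $C$ weakly lower semicontinuous. The projection onto a nonempty closed convex set $K$ satisfies
$$\langle x-P_Kx,\,y-P_Kx\rangle\le0,\quad\forall x\in H,\ y\in K.\tag{2.1}$$
Expanding inner products gives
$$\|u-z\|^2=\|x-z\|^2-\|x-u\|^2+2\langle x-u,z-u\rangle\tag{2.2}$$
and, when $t_1+t_2+t_3=1$,
$$\Big\|\sum_i t_ip_i\Big\|^2=\sum_i t_i\|p_i\|^2-\sum_{i<j}t_it_j\|p_i-p_j\|^2.\tag{2.3}$$

The standard assumptions on a bifunction $G$ are that, for all $x,y,w\in C$:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G(tw+(1-t)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semicontinuous.

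If $A:C\to H$ is monotone and Lipschitz, then $G_A(x,y)=\langle Ax,y-x\rangle$ satisfies (A1)–(A4). This applies to $A=B$ and to $A=I-S$, and
$$VI(C,B)=EP(G_B),\qquad F(S)=EP(G_{I-S}).\tag{2.4}$$
For the second equality, note that $G_{I-S}(x,Sx)=-\|x-Sx\|^2$.

The next lemma is Minty's well-known argument [7] in the form used for bifunctions [3].

**Lemma 2.1.** *If $G$ satisfies (A1)–(A4), then $EP(G)$ is closed and convex. Suppose further that $y_n\in C$, $y_n\rightharpoonup w$, $e_n\to0$ in $H$, and*
$$G(y_n,y)+\langle e_n,y-y_n\rangle\ge0,\quad\forall y\in C.\tag{2.5}$$
*Then $w\in EP(G)$.*

**Proof.** We first show that
$$EP(G)=\{w\in C:G(y,w)\le0\ \ \forall y\in C\}.\tag{2.6}$$
The inclusion $\subset$ follows from (A2). Let $w$ belong to the right side, let $y\in C$, and put $w_t=ty+(1-t)w$ for $0<t<1$. By (A1) and (A4),
$$0=G(w_t,w_t)\le tG(w_t,y)+(1-t)G(w_t,w)\le tG(w_t,y),$$
so $G(w,y)\ge0$ by (A3). This proves (2.6), whose right side is closed and convex by (A4).

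For the second assertion, $w\in C$, and (A2) and (2.5) give $G(y,y_n)\le\langle e_n,y-y_n\rangle\to0$. Weak lower semicontinuity yields $G(y,w)\le0$ for every $y\in C$, and (2.6) applies. □

## 3 Main Results

We begin with the familiar estimates for a resolvent step and a projection step.

**Lemma 3.1.** *Let $x,u\in C$ and $r,\lambda>0$.*

*(1) If $G$ satisfies (A2), $z\in EP(G)$, and $G(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$, then*
$$\|u-z\|^2\le\|x-z\|^2-\|x-u\|^2.$$

*(2) If $B$ is $\xi$-inverse-strongly monotone, $z\in VI(C,B)$, and $u=P_C(x-\lambda Bx)$, then*
$$\|u-z\|^2\le\|x-z\|^2-\Big(1-\frac{\lambda}{2\xi}\Big)\|x-u\|^2.$$

**Proof.** In both cases we bound the inner product in (2.2). In (1), the choice $y=z$ gives
$$\langle x-u,z-u\rangle\le rG(u,z)\le-rG(z,u)\le0.$$
In (2), put $g=Bx-Bz$. By (2.1) and $\langle Bz,u-z\rangle\ge0$,
$$\langle x-u,z-u\rangle\le\lambda\langle g,(z-x)+(x-u)\rangle\le\lambda\big(-\xi\|g\|^2+\|g\|\|x-u\|\big)\le\frac{\lambda}{4\xi}\|x-u\|^2.\qquad\square$$

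**Theorem 3.2.** *Suppose that $F_1,\dots,F_N:C\times C\to\mathbb R$ satisfy (A1)–(A4), $S:C\to C$ is nonexpansive, $B:C\to H$ is $\xi$-inverse-strongly monotone, $f:C\to C$ is a contraction, and the set $\Theta$ in (1.1) is nonempty. Let $\{x_n\}$ and $\{u_n^{(k)}\}$ be sequences in $C$ with $u_n^{(0)}=x_n$ and*
$$\begin{cases}F_k(u_n^{(k)},y)+\dfrac1{r_{k,n}}\big\langle y-u_n^{(k)},u_n^{(k)}-u_n^{(k-1)}\big\rangle\ge0,\quad\forall y\in C,\ \ 1\le k\le N,\\[2mm] x_{n+1}=\alpha_nP_C\big(Su_n^{(N)}-\lambda_nBSu_n^{(N)}\big)+\beta_nx_n+\gamma_nf(Sx_n)\end{cases}\tag{3.1}$$
*for $n\ge1$, where $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\lambda_n\in[a,b]\subset(0,2\xi)$ and $r_{k,n}>0$. Assume that*

*(i) $\alpha_n+\beta_n+\gamma_n=1$;*

*(ii) $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;*

*(iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*

*(iv) $\gamma_n/r_{k,n}^2\to0$ for each $k$, as is the case when $\liminf_n r_{k,n}>0$.*

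*Then $\{x_n\}$ and each $\{u_n^{(k)}\}$ converge strongly to the unique point $z$ with $z=P_\Theta f(z)$.*

Under (A1)–(A4), each inequality in (3.1) has exactly one solution $u_n^{(k)}\in C$ for given $u_n^{(k-1)}$ [3, 4]. Hence every $x_1\in C$ generates such sequences. The proof below does not use this fact.

**Proof.** By (2.4) and Lemma 2.1, $\Theta$ is closed and convex. The contraction $P_\Theta f$ therefore has a unique fixed point $z$, and $z\in\Theta$. Let $\rho\in(0,1)$ be a Lipschitz constant of $f$, and put
$$v=f(z)-z,\qquad\kappa=\tfrac12(1-\rho^2),\qquad c=\Big(1-\frac b{2\xi}\Big)\inf_n\alpha_n\beta_n.$$
By (i)–(iii), $c>0$. Write $d_n=\|x_n-z\|^2$, $s_n=Su_n^{(N)}$, $\psi_n=P_C(s_n-\lambda_nBs_n)$ and
$$R_n=\sum_{k=1}^N\|u_n^{(k)}-u_n^{(k-1)}\|^2+\|s_n-\psi_n\|^2+\|\psi_n-x_n\|^2.$$

**Step 1.** For every $n$,
$$d_{n+1}+cR_n\le(1-2\kappa\gamma_n)d_n+2\gamma_n\langle v,x_{n+1}-z\rangle.\tag{3.2}$$

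Indeed, Lemma 3.1 and $\|s_n-z\|\le\|u_n^{(N)}-z\|$ give
$$\|\psi_n-z\|^2\le d_n-\sum_{k=1}^N\|u_n^{(k)}-u_n^{(k-1)}\|^2-\Big(1-\frac b{2\xi}\Big)\|s_n-\psi_n\|^2.\tag{3.3}$$
Now take squared norms in
$$(x_{n+1}-z)-\gamma_nv=\alpha_n(\psi_n-z)+\beta_n(x_n-z)+\gamma_n\big(f(Sx_n)-f(z)\big).$$
By (2.3) and $\|f(Sx_n)-f(z)\|\le\rho\|x_n-z\|$,
$$d_{n+1}-2\gamma_n\langle v,x_{n+1}-z\rangle\le\alpha_n\|\psi_n-z\|^2+(\beta_n+\rho^2\gamma_n)d_n-\alpha_n\beta_n\|\psi_n-x_n\|^2.\tag{3.4}$$
Since $\alpha_n+\beta_n+\rho^2\gamma_n=1-2\kappa\gamma_n$, inserting (3.3) in (3.4) proves (3.2).

**Step 2.** If the set
$$E=\{n:d_{n+1}>(1-\kappa\gamma_n)d_n\}$$
is infinite, then $d_{n+1}\to0$ as $n\to\infty$ in $E$.

Throughout this step $n\in E$. Then $(1-2\kappa\gamma_n)d_n\le(1-\kappa\gamma_n)^2d_n\le(1-\kappa\gamma_n)d_{n+1}$, so (3.2) gives
$$\kappa\|x_{n+1}-z\|^2+c\,\frac{R_n}{\gamma_n}\le2\langle v,x_{n+1}-z\rangle.\tag{3.5}$$
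By the Cauchy–Schwarz inequality, $\|x_{n+1}-z\|\le2\|v\|/\kappa$, and hence $R_n=O(\gamma_n)$. As $d_n\le2d_{n+1}$, the points $x_n$ and $f(Sx_n)$ are bounded along $E$ as well. Thus
$$x_{n+1}-x_n=\alpha_n(\psi_n-x_n)+\gamma_n\big(f(Sx_n)-x_n\big)\to0.$$
Together with $R_n\to0$, this shows that all distances between the points $x_{n+1},x_n,u_n^{(1)},\dots,u_n^{(N)},s_n,\psi_n$ tend to zero.

Any subsequence of $E$ therefore has a further subsequence along which all these points converge weakly to one point $w$. By (3.1), the definition of $s_n$, and (2.1), respectively, the three rows below satisfy (2.5):

| $G$ | $y_n$ | $e_n$ |
|---|---|---|
| $F_k$ | $u_n^{(k)}$ | $(u_n^{(k)}-u_n^{(k-1)})/r_{k,n}$ |
| $G_{I-S}$ | $u_n^{(N)}$ | $s_n-u_n^{(N)}$ |
| $G_B$ | $\psi_n$ | $(\psi_n-s_n)/\lambda_n+Bs_n-B\psi_n$ |

In each row $e_n\to0$. In the first, $\|e_n\|^2=O(\gamma_n/r_{k,n}^2)$ and (iv) applies. The second was shown above, and in the third $\|e_n\|\le(1/a+1/\xi)\|\psi_n-s_n\|$. Lemma 2.1 and (2.4) give $w\in\Theta$.

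Along the further subsequence, the right side of (3.5) tends to $2\langle f(z)-z,w-z\rangle$, which is at most $0$ by (2.1) with $K=\Theta$. So $d_{n+1}\to0$ along it. The first subsequence was arbitrary, so $d_{n+1}\to0$ along $E$.

**Step 3.** The whole sequence $d_n$ tends to $0$.

If $E$ is finite, then $d_{n+1}\le(1-\kappa\gamma_n)d_n$ for all large $n$, and $\sum\gamma_n=\infty$ gives $d_n\to0$. If $E$ is infinite, then for $n\ge\min E$ let $m(n)$ be the largest element of $E$ not exceeding $n$. Since $d_{j+1}\le d_j$ for $j\notin E$, and $m(n)\to\infty$, Step 2 gives $d_{n+1}\le d_{m(n)+1}\to0$.

Thus $x_n\to z$. By Lemma 3.1(1), $\|u_n^{(k)}-z\|\le\|x_n-z\|$, so $u_n^{(k)}\to z$ for each $k$. □

**Remark 3.3.** Conditions (i)–(iii) are (C1), (C3) and (C4) of [5, Theorem 3.2]. The rest of that statement compares with ours as follows.

(a) Its condition (C2) requires both $\liminf\alpha_n>0$ and $\alpha_n\to0$, which is impossible. The first requirement follows from (i)–(iii) and is the one used in [5]. We have deleted (C2).

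(b) We do not assume its condition (C5), $|\lambda_{n+1}-\lambda_n|\to0$, or its proviso that the resolvents be firmly nonexpansive.

(c) The resolvent parameters are printed as constants in [5, (3.1)] and as unrestricted positive sequences in [5, (3.2)]. Step 6 of that proof divides a null sequence by them and takes the quotient to be null, which tacitly uses a positive lower bound. Condition (iv) covers constants and all sequences with such a bound. For unrestricted sequences the conclusion is false, by Example 3.4.

(d) The limit is printed as $z=P_\Theta z$. We prove the more precise description $z=P_\Theta f(z)$, which is the one in Step 7 of [5].

**Example 3.4.** Regard $H=C=\mathbb C$ as a real Hilbert space. Take $N=2$, $F_1(x,y)=\langle ix,y-x\rangle$, $F_2=-F_1$, $S=I$, $B=0$ and $f\equiv1$. Multiplication by $\pm i$ is monotone and Lipschitz, so (A1)–(A4) hold, and $\Theta=\{0\}$. Let
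$$r_{1,n}=r_{2,n}=\frac1{\sqrt n},\qquad\alpha_n=\frac{n+1}{2(n+2)},\qquad\beta_n=\frac12,\qquad\gamma_n=\frac1{2(n+2)},\qquad\lambda_n=\xi=1.$$
Conditions (i)–(iii) and (C5) hold, and (3.1) becomes
$$u_n^{(2)}=\frac{x_n}{(1+i/\sqrt n)(1-i/\sqrt n)}=\frac{n}{n+1}\,x_n,\qquad x_{n+1}=\frac{2(n+1)x_n+1}{2(n+2)}.$$
If $x_1=1/2$, then $x_n=1/2\notin\Theta$ for every $n$. Here $\gamma_n/r_{k,n}^2\to1/2$, so (iv) can be neither omitted nor weakened to boundedness of this quotient.

## References

[1] K. Aoyama and F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory and Applications, vol. 2014, article 17, 2014.

[2] K. Aoyama and M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757, 2018.

[3] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, The Mathematics Student, vol. 63, pp. 123–145, 1994.

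[4] P.L. Combettes and S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, Journal of Nonlinear and Convex Analysis, vol. 6, pp. 117–136, 2005.

[5] C. Jaiboon, The hybrid steepest descent method for addressing fixed point problems and system of equilibrium problems, Thai Journal of Mathematics, vol. 8, no. 2, pp. 275–292, 2010.

[6] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Analysis, vol. 16, pp. 899–912, 2008.

[7] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Mathematical Journal, vol. 29, pp. 341–346, 1962.

[8] A. Moudafi, Viscosity approximation methods for fixed-points problems, Journal of Mathematical Analysis and Applications, vol. 241, pp. 46–55, 2000.

[9] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Analysis, vol. 75, pp. 742–750, 2012.

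[10] T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, Journal of Mathematical Analysis and Applications, vol. 305, pp. 227–239, 2005.

[11] W. Takahashi and M. Toyoda, Weak convergence theorems for nonexpansive mappings and monotone mappings, Journal of Optimization Theory and Applications, vol. 118, pp. 417–428, 2003.

[12] H.K. Xu, Iterative algorithms for nonlinear operators, Journal of the London Mathematical Society, vol. 66, pp. 240–256, 2002.

[13] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: D. Butnariu, Y. Censor and S. Reich (Eds.), Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, pp. 473–504, 2001.

[14] Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, preprint, arXiv:2612.09454, 2026.
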